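# Minimax Error Analysis and Selection of the Privacy Parameter for Differentially Private Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the capacity-independent minimax error of $\epsilon$-differentially private kernel regression under the source condition $f_\rho\in L_K^r(L^2_{\rho_X})$. The result covers every $r>0$, every sample size $m$ and every $1/m\le\epsilon\le1$. The error is the non-private rate $m^{-2r/(2r+1)}$ plus a privacy cost. This cost is $(m\epsilon)^{-2r/(r+1)}$ for $r\le1/2$, is $(m\epsilon^{2r-1})^{-1/(3-2r)}+(m\epsilon)^{-1/(2-r)}$ for $1/2<r<1$, and saturates at $1/(m\epsilon)$ for $r\ge1$. One algorithm attains all these rates without logarithmic losses and without knowing $r$, the source norm or the marginal distribution. As a consequence we find the smallest $\epsilon$ that preserves the non-private rate. We also separate pure from approximate privacy by a polynomial factor for each $r>1/2$, $r\ne1$.

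**Keywords:** Differential Privacy, Kernel Regression, Source Condition, Minimax Rate, Error Decomposition

## 1. Introduction

Differential privacy [1] limits the influence of one record on the output of an algorithm, and the exponential mechanism [2] is a general way to enforce it. Private empirical risk minimization was developed in [3], and Gaussian process perturbation of functions in [4]. Nie and Wang [5] studied perturbed least squares regularization under a source condition of order $r$, with no capacity assumption. Their main theorem states the rate $m^{-\min\{1/3,\,4r/(3+6r)\}}$ for a particular choice of $\epsilon$.

Later results mostly use weaker notions of privacy. Under approximate privacy, Arora et al. [6] obtained $m^{-1/2}+(m\epsilon)^{-2/3}$ up to logarithms, with a matching lower bound, for targets of bounded norm. This corresponds to $r=1/2$. Lee, Park and Ahn [7] proved minimax results under approximate privacy for targets in the kernel space, assuming polynomial eigenvalue decay. Rényi privacy of Gaussian process posteriors is studied in [8]. Here we return to the setting of [5] and find the optimal rate under pure privacy.

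The learning model is the standard one [9]. Let $K$ be a Mercer kernel on a compact metric space $X$, with reproducing kernel Hilbert space $\mathcal H_K$ and $K_x=K(x,\cdot)$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. Outputs are bounded, and we rescale so that
$$|y|\le1,\qquad K(x,x)\le1 .$$
Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$ and $\mathcal E(f)=\int(f(x)-y)^2d\rho$. Then $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$. The operator $L_Kc=\int c(x)K_x\,d\rho_X$ is positive on $L^2_{\rho_X}$, has trace at most $1$, and satisfies $\|L_Kc\|_K^2=\langle c,L_Kc\rangle_\rho$. Let $\mathcal P(r,R)$ be the class of all $\rho$ such that $f_\rho=L_K^r\theta$ for some $\theta$ with $\|\theta\|_\rho\le R$.

**Definition 1.** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if*
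$$\Pr\{\mathcal A(\mathbf z)\in\mathcal O\}\le e^\epsilon\Pr\{\mathcal A(\mathbf z')\in\mathcal O\}+\delta$$
*for all measurable $\mathcal O$ and all samples $\mathbf z,\mathbf z'$ differing in one pair $(x_i,y_i)$. When $\delta=0$ we call it $\epsilon$-private (pure privacy).*

We assume $1/m\le\epsilon\le1$ throughout. Theorems 1 and 2 show that the minimax error of $\epsilon$-private algorithms over $\mathcal P(r,R)$, in the worst case over kernels, has the order of
$$
\Psi_r(m,\epsilon)=m^{-\frac{2r}{2r+1}}+
\begin{cases}
(m\epsilon)^{-\frac{2r}{r+1}}, & 0<r\le\frac12,\\[3pt]
(m\epsilon^{2r-1})^{-\frac1{3-2r}}+(m\epsilon)^{-\frac1{2-r}}, & \frac12<r<1,\\[3pt]
(m\epsilon)^{-1}, & r\ge1 .
\end{cases}\tag{1}
$$
Theorem 3 then answers the question, considered in [5], of how $\epsilon$ should be selected.

## 2. Concentration Inequalities

We write $P\propto e^HQ$ when the density of $P$ with respect to $Q$ is proportional to $e^H$. The Donsker–Varadhan inequality states that
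$$\mathbb E_PH\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^H, \tag{2}$$
with equality when $P\propto e^HQ$. The following consequences are standard; see [10] for the PAC-Bayesian method.

**Lemma 1.** *(a) If $P\propto e^HQ$, then $\mathrm{KL}(P\|Q)\le\log\mathbb E_Qe^{2H}-2\mathbb E_QH$.*

*(b) Suppose that $\mathbb E_{\mathbf z}e^{H_{\mathbf z}(g)}\le1$ for every $g$, and that $Q$ does not depend on $\mathbf z$. Then $\mathbb E_{\mathbf z}\mathbb E_{P_{\mathbf z}}H_{\mathbf z}\le\mathbb E_{\mathbf z}\mathrm{KL}(P_{\mathbf z}\|Q)$ for every sample-dependent law $P_{\mathbf z}$.*

*Proof.* Jensen's inequality gives $\mathrm{KL}(P\|Q)\le\log\mathbb E_P\frac{dP}{dQ}=\log\mathbb E_Qe^{2H}-2\log\mathbb E_Qe^H$, and also $\log\mathbb E_Qe^H\ge\mathbb E_QH$. This proves (a). For (b), take expectations in (2) and use Jensen's inequality. ∎

Fix an orthonormal basis $(h_l)$ of $\mathcal H_K$. Let $\gamma$ be the law of a sequence $g=(g_l)$ of independent standard normal variables, and put
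$$I_g(h)=\sum_lg_l\langle h,h_l\rangle_K,\qquad G_g(x)=I_g(K_x).$$
A divergent series is given the value $0$, so $G_g(x)$ is defined everywhere and jointly measurable. All laws of $g$ used below are absolutely continuous with respect to $\gamma$. Linear identities between these series therefore hold almost surely, both at the sample points and in $L^2_{\rho_X}$. We often omit the index $g$.

Under $\gamma$ we have $I(h)\sim N(0,\|h\|_K^2)$, and $G$ is a centered Gaussian element of $L^2_{\rho_X}$ with covariance $L_K$. Translating $g$ by the coordinates of $h\in\mathcal H_K$ turns $G$ into $G+h$. By the Cameron–Martin theorem [11], the translated law $\gamma_h$ satisfies
$$\gamma_h\propto e^{I(h)}\gamma,\qquad \mathrm{KL}(\gamma_h\|\gamma)=\tfrac12\|h\|_K^2. \tag{3}$$

Intermediate errors will be measured by the regularization functional
$$D_\nu(f)=\min_{h\in\mathcal H_K}\big\{\|f-h\|_\rho^2+\nu\|h\|_K^2\big\}=\nu\big\langle f,(L_K+\nu)^{-1}f\big\rangle_\rho .$$
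It is a positive quadratic form, so $D_\nu(f+f')\le2D_\nu(f)+2D_\nu(f')$. Also $D_\nu(f)\le\|f\|_\rho^2$ and $D_{\nu'}\le\max\{1,\nu'/\nu\}D_\nu$.

**Lemma 2.** *For every law $P$ of $g$ and every $\nu>0$, we have $\mathbb E_PD_\nu(G)\le2+4\nu\,\mathrm{KL}(P\|\gamma)$.*

*Proof.* Let $\mu_l$ be the eigenvalues of $L_K$. Under $\gamma$, the variable $D_\nu(G)/\nu$ is distributed as $\sum_l\frac{\mu_l}{\mu_l+\nu}g_l^2$. Hence
$$\log\mathbb E_\gamma e^{D_\nu(G)/(4\nu)}=-\frac12\sum_l\log\Big(1-\frac{\mu_l}{2(\mu_l+\nu)}\Big)\le\frac12\sum_l\frac{\mu_l}{\mu_l+\nu}\le\frac1{2\nu}.$$
Now apply (2). ∎

## 3. Differentially Private Learning Algorithm

The algorithm of [5] adds one scalar noise variable to an entire function. This protects a single function value, but it releases the differences $f(x)-f(x')$ without noise. In general it therefore fails Definition 1, and a different construction is needed.

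We alternate two steps. The *fitting step* uses inputs only, and converts a pilot estimate into a function $F$ with small $D_\nu(f_\rho-F)$. The *testing step* uses labels, and converts such an $F$ into a better estimate in $L^2_{\rho_X}$. Each step reads a block of $n$ sample points, whose empirical mean is denoted by $\hat{\mathbb E}$.

**The fitting step** $\mathsf{Fit}(\phi,a,\lambda)$. Given a function $\phi$ and $a,\lambda>0$, put $T^2=n\lambda\epsilon a^2/2$ and $\ell(s)=\min\{s^2,T^2\}$. Draw $g$ from the law proportional to
$$\exp\Big(-\frac{\hat{\mathbb E}\,\ell(\phi-aG_g)}{2\lambda a^2}\Big)\gamma(dg), \tag{4}$$
and return $U=aG_g$. This is posterior sampling with a bounded loss [2] [12]. Repeating it will imitate iterated Tikhonov regularization [13].

**The testing step** $\mathsf{Test}(F,a)$. Given a function $F$ and $0<a\le1$, let $J=\lceil\log_2(1/a)\rceil$. For $0\le j\le J$ put
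$$b_j=2^ja,\qquad s_j=2^{3j/4}a,\qquad \beta_j=2^{-j/4}\frac{\min\{a,\epsilon\}}{128},\qquad f_{j,g}=\pi(F+s_jG_g),$$
where $\pi$ clips values to $[-1,1]$. With $f=f_{j,g}(x)$ and $f'=f_{j,g'}(x)$, define
$$\tau_j(g,g';x,y)=\operatorname{sgn}(f'-f)\,\mathbf 1\{|f'-f|>b_j\}\Big(y-\frac{f+f'}2\Big),$$
$$\mathcal T_j(g,g')=\beta_j\sum_{i=1}^n\tau_j(g,g';x_i,y_i),\qquad S_j(g)=\log\int e^{\mathcal T_j(g,g')}\gamma(dg').$$
Independently for each $j$, draw $g^{(j)}$ from $P_j\propto e^{-S_j}\gamma$. Let $W_j(x)$ be the closed interval with center $f_{j,g^{(j)}}(x)$ and radius $2b_j$. Set $\bar f_0=f_{0,g^{(0)}}$, and let $\bar f_j(x)$ be the point of $W_j(x)$ nearest to $\bar f_{j-1}(x)$. Return $\bar f_J$, which takes values in $[-1,1]$.

The laws $P_j$ are variants of Baraud's posteriors built from robust tests [14]. Combining intervals of increasing width is a Lepski-type device; see [15].

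**Candidates.** For an integer $q\ge1$ and $a>0$, the candidate $\mathcal A_{q,a}$ returns $0$ unless $4(q+1)/m\le a\le1$. In that range put
$$\nu=\frac1{ma\min\{a,\epsilon\}},\quad \lambda=\Lambda_q\nu,\quad t_0=\lfloor\log_2(1/a)\rfloor,\quad a_t=2^ta,\quad n_t=\Big\lfloor\frac{2^{-t}m}{4(q+1)}\Big\rfloor. \tag{5}$$
The constant $\Lambda_q\ge1$ depends only on $q$ and is fixed in the proof of Proposition 4. Start from $f^{(t_0+1)}=0$. For $t=t_0,\dots,0$, set $F_0=0$ and compute
$$F_k=F_{k-1}+\mathsf{Fit}\big(f^{(t+1)}-F_{k-1},a_t,\lambda\big)\quad(1\le k\le q),\qquad f^{(t)}=\mathsf{Test}(F_q,a_t).$$
Every call reads a fresh block of $n_t$ points. The candidate returns $f^{(0)}$.

Since $(q+1)\sum_tn_t<m/2$, all blocks can be taken from the first $\lfloor m/2\rfloor$ points. For $t\le t_0$ the number inside the floor defining $n_t$ is at least $1$, so
$$n_ta_t\ge\frac{ma}{8(q+1)}. \tag{6}$$

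**The algorithm $\mathcal A$.** Consider the experiment that picks integers $q,k\ge1$ with probability $2^{-q-k}$ and runs $\mathcal A_{q,a}$ with $a^2=4^k/(m\epsilon)$. Let $\Pi$ be the law of its transcript, which consists of $q$, $k$ and all draws. A transcript determines an output $f$. The algorithm draws a transcript from the law proportional to
$$\exp\Big(-\frac\epsilon{32}\sum_{i>m/2}(f(x_i)-y_i)^2\Big)\,\Pi \tag{7}$$
and returns the corresponding function $f_{\mathbf z,\mathcal A}$. As in private selection [16], the privacy budget is not divided among the candidates.

**Proposition 1.** *The algorithm $\mathcal A$ is $\epsilon$-private.*

*Proof.* If $H$ changes uniformly by at most $u$, then the law proportional to $e^HQ$ changes by a factor of at most $e^{2u}$.

Each point contributes a number in $[-\epsilon/4,0]$ to the exponent in (4), so $\mathsf{Fit}$ is $\epsilon/2$-private. Since $|\tau_j|\le2$, replacing one point changes $S_j$ by at most $4\beta_j$. As $8\sum_j\beta_j\le\epsilon/2$, the step $\mathsf{Test}$ is also $\epsilon/2$-private. Each point is read by at most one call, so the transcript of every candidate is $\epsilon/2$-private. The same then holds for the mixture $\Pi$.

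Replacing a point with $i\le m/2$ thus changes both the measure (7) and its total mass by a factor of at most $e^{\epsilon/2}$. Replacing a point with $i>m/2$ leaves $\Pi$ unchanged and changes the exponent in (7) by at most $\epsilon/8$. In both cases the normalized law changes by a factor of at most $e^\epsilon$. ∎

## 4. Error Analysis for the Differentially Private Learning Algorithm

For a function $c\in L^2_{\rho_X}$ to be chosen later, let
$$u_k=L_K\,\lambda^k(L_K+\lambda)^{-k}c\in\mathcal H_K .$$
These are the residuals of population iterated Tikhonov regularization applied to $u_0=L_Kc$. Within each stage of a candidate we use the error decomposition
$$f_\rho-F_k=u_k+\Delta_k. \tag{8}$$
We call $\Delta_k$ the random error, and
$$\mathcal D(c)=D_\nu(f_\rho-u_0)+\|u_q\|_\rho^2$$
the approximation error.

### 4.1. Error Bounds for Random Errors

The first bound says that $\mathsf{Fit}$ performs a Tikhonov step, although its loss is truncated and nonconvex.

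**Proposition 2.** *Let $0<\nu\le\min\{1,\lambda\}$. Suppose that $\phi=u+h+\zeta$, where $h\in\mathcal H_K$, $\zeta\in L^2_{\rho_X}$, and $u=L_Kc$ with $\|c\|_\rho^2\le n\epsilon a^2/128$. Put $w=\lambda L_K(L_K+\lambda)^{-1}c$ and $v=u-w+h$. Then $U=\mathsf{Fit}(\phi,a,\lambda)$ satisfies*
$$\mathbb ED_\nu(U-v)\le31\Big(a^2+\nu\|h\|_K^2+\frac\nu\lambda\|\zeta\|_\rho^2\Big).$$

*Proof.* The assumption on $c$ reads $\|c\|_\rho^2\le T^2/(64\lambda)$. Spectral calculus gives $u-w=L_Kw/\lambda$, $\|u-w\|_K\le\|c\|_\rho$, and
$$\|w\|_\infty^2\le\|w\|_K^2\le\frac{\lambda\|c\|_\rho^2}4\le\frac{T^2}{256},\qquad \|w\|_\rho^2\le\lambda^2\|c\|_\rho^2\le\frac{\lambda T^2}{64}.$$
Let $\Omega$ be the event $\{\hat{\mathbb E}w^2\le\lambda T^2/32\}$. Since $\operatorname{Var}(\hat{\mathbb E}w^2)\le\|w\|_\infty^2\|w\|_\rho^2/n$, Chebyshev's inequality gives $\Pr(\Omega^c)\le1/(4n\lambda)$.

At each $x$, the remainder $\mathcal R(s)=\ell(w+s)-w^2-2ws$ satisfies
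$$-\frac{2w^2s^2}{T^2}\le\mathcal R(s)\le s^2\qquad(s\in\mathbb R). \tag{9}$$
The upper bound follows from $\ell(w+s)\le(w+s)^2$. For the lower bound, either $\mathcal R(s)=s^2$, or $\mathcal R(s)=T^2-w^2-2ws\ge T^2/2-2|ws|\ge-2w^2s^2/T^2$.

Condition on the inputs, and translate $g$ by the coordinates of $-v/a$. By (3) and (4), $U-v$ is distributed as $aG$ under the law
$$P'\propto\exp\Big(-\frac{\hat{\mathbb E}\,\ell(w+\zeta-aG)}{2\lambda a^2}-\frac{I(v)}a\Big)\gamma .$$
Expand $\ell$ around $w$ and use $v=L_Kw/\lambda+h$. This gives $P'\propto e^H\gamma$, where
$$H=\frac{I(\chi)}a-\frac{\hat{\mathbb E}\,\mathcal R(\zeta-aG)}{2\lambda a^2},\qquad \chi=\frac1\lambda\Big(\frac1n\sum_{i=1}^nw(x_i)K_{x_i}-L_Kw\Big)-h .$$
By (9),
$$\mathbb E_\gamma H\ge-\frac{\hat{\mathbb E}\zeta^2+a^2}{2\lambda a^2},\qquad H\le\frac{I(\chi)}a+\frac{\hat{\mathbb E}\zeta^2}{\lambda a^2}+\frac{2\,\hat{\mathbb E}(w^2G^2)}{\lambda T^2}.$$

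On $\Omega$, the variable $8\hat{\mathbb E}(w^2G^2)/(\lambda T^2)$ is a nonnegative combination of the $G(x_i)^2$ with total weight at most $1/4$. By convexity, its exponential has $\gamma$-mean at most $\sqrt2$. The Cauchy–Schwarz inequality then gives
$$\log\mathbb E_\gamma e^{2H}\le\frac{2\hat{\mathbb E}\zeta^2}{\lambda a^2}+\frac{4\|\chi\|_K^2}{a^2}+1 .$$
Hence, by Lemma 1(a), on $\Omega$ we have
$$a^2\,\mathrm{KL}(P'\|\gamma)\le\frac{3\hat{\mathbb E}\zeta^2+a^2}\lambda+4\|\chi\|_K^2+a^2 .$$
The first term of $\chi$ is a centered average, so
$$\mathbb E\|\chi\|_K^2\le\|h\|_K^2+\frac{\|w\|_\rho^2}{n\lambda^2}\le\|h\|_K^2+a^2.$$
Lemma 2 now yields
$$\mathbb E\big[D_\nu(U-v)\mathbf 1_\Omega\big]\le26a^2+16\nu\|h\|_K^2+12\frac\nu\lambda\|\zeta\|_\rho^2 .$$

On $\Omega^c$ we use that the law (4) has density at most $e^{n\epsilon/4}$ with respect to $\gamma$. We also have $D_\nu(v)\le2\nu\|c\|_\rho^2+2\nu\|h\|_K^2$. By Lemma 2, the conditional mean of $D_\nu(U-v)$ given the inputs is therefore at most $4a^2+3\nu n\epsilon a^2+4\nu\|h\|_K^2$. Since $\Pr(\Omega^c)\le\min\{1,1/(4n\lambda)\}$, this event contributes at most $5a^2+4\nu\|h\|_K^2$. Adding the two contributions completes the proof. ∎

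**Proposition 3.** *There is an absolute constant $C_0\ge1$ such that, for $F\in L^2_{\rho_X}$ and $\nu'=1/(na\min\{a,\epsilon\})$,*
$$\mathbb E\|\mathsf{Test}(F,a)-f_\rho\|_\rho^2\le C_0\big(a^2+D_{\nu'}(f_\rho-F)\big).$$

*Proof.* We first fix a scale $j$ and drop it from the notation. For $f=f_g(x)$ and $f'=f_{g'}(x)$, write $p=|f-f_\rho(x)|$, $p'=|f'-f_\rho(x)|$ and $d=|f-f'|$. Define
$$A(g)=\int p\,\mathbf 1\{p>2b\}\,d\rho_X,\qquad B(g')=\int p'\,\mathbf 1\{p'>b/8\}\,d\rho_X .$$
We have $\mathbb E[\tau\mid x]\ge\mathbf 1\{d>b\}(d/2-p')$. Hoeffding's lemma and $\beta\le b/2$ give
$$\mathbb E[e^{-\beta\tau}\mid x]\le\exp\big(-\beta\,\mathbf 1\{d>b\}(d/4-p')\big).$$
We claim that
$$\mathbf 1\{d>b\}(d/4-p')\ge\tfrac1{16}\,p\,\mathbf 1\{p>2b\}-2p'\,\mathbf 1\{p'>b/8\}.$$
There are three cases.

- If $p'\le b/8$, the left side is at least $\mathbf 1\{d>b\}d/8$, and $p>2b$ implies $d\ge p/2>b$.
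- If $p'>b/8$ and $d>b$, the left side is at least $p/4-5p'/4$.
- If $p'>b/8$ and $d\le b$, then $p\le9p'$ and the right side is nonpositive.

This proves the claim. Now use $e^{-t+t'}\le1-t/2+2t'$ for $t,t'\in[0,1]$, integrate over $x$, and use independence. We obtain
$$\mathbb E_{\mathbf z}e^{-\mathcal T(g,g')}\le\exp\Big(-\frac{n\beta}{32}A(g)+4n\beta B(g')\Big). \tag{10}$$

Write $f_\rho-F=h+\xi$ with $h\in\mathcal H_K$. Put $Q=\gamma_{h/s}$ and $\mathcal K=\mathrm{KL}(Q\|\gamma)=\|h\|_K^2/(2s^2)$. Apply Lemma 1(b) to (10) for each fixed $g'$, and then average over $g'\sim Q$:
$$\frac{n\beta}{32}\,\mathbb E_{\mathbf z}\mathbb E_PA\le4n\beta\,\mathbb E_QB+\mathbb E_{\mathbf z}\big[\mathbb E_{P\otimes Q}\mathcal T+\mathrm{KL}(P\|\gamma)\big].$$
By (2) and its equality case,
$$\mathbb E_{P\otimes Q}\mathcal T+\mathrm{KL}(P\|\gamma)\le\mathcal K+\mathbb E_PS+\mathrm{KL}(P\|\gamma)\le2\mathcal K+\mathbb E_QS .$$
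Since $\mathcal T(g,g')=-\mathcal T(g',g)$, Jensen's inequality and (10) give $\mathbb E_{\mathbf z}S(g)\le4n\beta B(g)$. Combining these bounds and restoring the index,
$$b_j\,\mathbb EA_j(g^{(j)})\le256\,b_j\mathbb E_{Q_j}B_j+\frac{32\,b_j\|h\|_K^2}{n\beta_js_j^2}=256\,b_j\mathbb E_{Q_j}B_j+2^{12-j/4}\nu'\|h\|_K^2 . \tag{11}$$

Under $Q_j$, the function $f_{j,g}$ is distributed as $\pi(F+h+s_jG)$ under $\gamma$. Its pointwise distance to $f_\rho$ is at most $|\xi|+s_j|G|$. Hence
$$\mathbb E_{Q_j}B_j\le2\int|\xi|\,\mathbf 1\{16|\xi|>b_j\}\,d\rho_X+2\int\mathbb E_\gamma\big[s_j|G|\,\mathbf 1\{16s_j|G|>b_j\}\big]d\rho_X .$$
For the first term, note that $\sum_jb_j\mathbf 1\{b_j<16|\xi|\}\le32|\xi|$. For the second, the twelfth Gaussian moment shows that $b_j$ times the integral is at most $Cs_j^{12}b_j^{-10}=C2^{-j}a^2$. Here and below $C$ denotes absolute constants. Summing (11) gives
$$\sum_jb_j\,\mathbb EA_j(g^{(j)})\le C\big(a^2+\|\xi\|_\rho^2+\nu'\|h\|_K^2\big). \tag{12}$$

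It remains to combine the scales. Fix $x$ and put $p_j=|f_{j,g^{(j)}}(x)-f_\rho(x)|$. Projecting onto an interval that contains $f_\rho(x)$ does not increase the distance to $f_\rho(x)$. So if every $W_j(x)$ contains $f_\rho(x)$, the final error is at most $2a$.

Otherwise let $j$ be the largest index with $p_j>2b_j$. Then $j<J$, because $b_J\ge1$. Both $\bar f_{j+1}(x)$ and $f_\rho(x)$ lie in $W_{j+1}(x)$, so the final error is at most $8b_j$. In either case
$$|\bar f_J(x)-f_\rho(x)|^2\le4a^2+32\sum_jb_jp_j\mathbf 1\{p_j>2b_j\}.$$
Integrate over $x$, apply (12), and minimize over $h$. ∎

Alternating the two steps makes the error contract from stage to stage.

**Proposition 4.** *Suppose that $4(q+1)/m\le a\le1$, that $\nu\le1$ in (5), and that*
$$\|c\|_\rho^2\le\frac{m\epsilon a^2}{1024(q+1)}. \tag{13}$$
*Then, with $C_q=17(q+1)127^qC_0$, the output of $\mathcal A_{q,a}$ satisfies*
$$\mathbb E\|f^{(0)}-f_\rho\|_\rho^2\le3C_q\big(a^2+\mathcal D(c)\big).$$

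*Proof.* Take $\Lambda_q=8C_q$, and put $\sigma_t=\mathbb E\|f^{(t)}-f_\rho\|_\rho^2$. Consider the $k$-th fitting call of stage $t$, conditionally on all earlier calls. Write $\Delta_{k-1}=h+\xi$ with $D_\nu(\Delta_{k-1})=\|\xi\|_\rho^2+\nu\|h\|_K^2$. By (8), the target of this call is
$$f^{(t+1)}-F_{k-1}=u_{k-1}+h+\zeta,\qquad\zeta=\xi+f^{(t+1)}-f_\rho .$$
The operator $\lambda(L_K+\lambda)^{-1}$ is a contraction. So (6) and (13) allow us to apply Proposition 2 with $u=u_{k-1}$ and $w=u_k$. In its notation $\Delta_k=\xi-(U-v)$, and therefore
$$\mathbb ED_\nu(\Delta_k)\le126\big(\mathbb ED_\nu(\Delta_{k-1})+a_t^2+\sigma_{t+1}/\Lambda_q\big).$$
Since $\Delta_0=f_\rho-u_0$, induction gives
$$\mathbb ED_\nu(\Delta_q)\le127^q\big(D_\nu(f_\rho-u_0)+a_t^2+\sigma_{t+1}/\Lambda_q\big).$$

By (6), the testing call of stage $t$ has $\nu'\le8(q+1)\nu$. Moreover $D_\nu(f_\rho-F_q)\le2D_\nu(\Delta_q)+2\|u_q\|_\rho^2$. Proposition 3 thus yields
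$$\sigma_t\le C_q\big(4^ta^2+\mathcal D(c)\big)+\sigma_{t+1}/8 .$$
Iterating from $\sigma_{t_0+1}\le1$ gives $\sigma_0\le2C_q(a^2+\mathcal D(c))+8^{-t_0-1}$. The last term is at most $a^3\le a^2$. ∎

### 4.2. Error Estimates for the Approximation Error

Condition (13) limits how much of $f_\rho$ can be placed in $u_0$. This restriction produces the new terms of (1) for $r>1/2$.

**Proposition 5.** *Let $\rho\in\mathcal P(r,R)$, $q=\lceil r\rceil$ and $C_*=1024(q+1)^2\max\{1,R^2\}$. If $C_*\Psi_r(m,\epsilon)\le a^2\le1$, then the hypotheses of Proposition 4 hold for some $c$ with*
$$\mathcal D(c)\le(1+R^2\Lambda_q^{2r})\,a^2 .$$

*Proof.* Since $a^2\ge C_*/m$, we have $ma\ge4(q+1)$. In all three ranges of $r$, the rate $\Psi_r$ is at least $m^{-2r/(2r+1)}$ and at least $(m\epsilon)^{-2r/(r+1)}$. For $1/2<r<1$ the latter follows from $1/(2-r)\le2r/(r+1)$. Consequently
$$\nu=\max\Big\{\frac1{ma^2},\frac1{m\epsilon a}\Big\}\le a^{1/r}\le1 .$$

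If $r\le1/2$, take $c=0$. Then $\mathcal D(0)\le R^2\sup_{\mu\ge0}\frac{\nu\mu^{2r}}{\mu+\nu}\le R^2\nu^{2r}\le R^2a^2$.

If $r>1/2$, put $\bar r=\min\{r,1\}$ and $\eta=1/(m\epsilon\nu)=\min\{a,a^2/\epsilon\}\le1$. By (1),
$$m\epsilon a^2\eta^{2-2\bar r}=\min\big\{m\epsilon\,a^{4-2\bar r},\ m\epsilon^{2\bar r-1}a^{6-4\bar r}\big\}\ge C_* . \tag{14}$$
Expand $f_\rho=\sum_l\mu_l^r\theta_l\psi_l$ in orthonormal eigenfunctions of $L_K$, where $\sum_l\theta_l^2\le R^2$ and $\mu_l\le1$. Take $c=\sum_{\mu_l\ge\eta}\mu_l^{r-1}\theta_l\psi_l$. By (14),
$$\|c\|_\rho^2\le R^2\eta^{2\bar r-2}\le R^2m\epsilon a^2/C_*,$$
which gives (13). Again by (14),
$$D_\nu(f_\rho-u_0)\le\nu\sum_{\mu_l<\eta}\mu_l^{2r-1}\theta_l^2\le R^2\nu\eta^{2\bar r-1}=\frac{R^2\eta^{2\bar r-2}}{m\epsilon}\le a^2 .$$
Finally, $q\ge r$ implies $\mu^r\lambda^q/(\mu+\lambda)^q\le\lambda^r$. So $\|u_q\|_\rho^2\le R^2\lambda^{2r}\le R^2\Lambda_q^{2r}a^2$. ∎

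### 4.3. Convergence Result and Matching Lower Bound

**Theorem 1.** *The algorithm $\mathcal A$ depends only on $K$, $m$ and $\epsilon$, and it is $\epsilon$-private. For all $r,R>0$ and all $\rho\in\mathcal P(r,R)$,*
$$\mathbb E_{\mathbf z,\mathcal A}\big(\mathcal E(f_{\mathbf z,\mathcal A})-\mathcal E(f_\rho)\big)\le C_{r,R}\,\Psi_r(m,\epsilon),$$
*where $C_{r,R}$ depends only on $r$ and $R$.*

*Proof.* Privacy is Proposition 1. Let $q=\lceil r\rceil$, and let $k\ge1$ be the least integer with $a^2=4^k/(m\epsilon)\ge C_*\Psi_r$. Since $\Psi_r\ge1/(m\epsilon)$, we have $a^2\le4C_*\Psi_r$. The expected error of $\mathcal A_{q,a}$ is at most $C'a^2$, with $C'$ depending only on $r$ and $R$. For $a\le1$ this follows from Propositions 4 and 5, and for $a>1$ it is trivial.

It remains to analyze (7). For $|f|\le1$, put $Y_f=(f(x)-y)^2-(f_\rho(x)-y)^2$ and $V_f=\mathbb EY_f=\|f-f_\rho\|_\rho^2$. Then $|Y_f|\le4$ and $\mathbb EY_f^2\le16V_f$. With $\beta=\epsilon/32$ we get
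$$\mathbb Ee^{-\beta Y_f}\le1-\beta V_f+16\beta^2V_f\le e^{-\beta V_f/2}.$$

Condition on the first $\lfloor m/2\rfloor$ points and let $n=\lceil m/2\rceil$. Let $P$ be the normalized law (7), and let $Q$ be $\Pi$ conditioned on our pair $(q,k)$. Lemma 1(b), followed by (2) and its equality case, gives
$$\frac{n\beta}2\,\mathbb E\,\mathbb E_PV_f\le\mathbb E\Big[\beta\,\mathbb E_P\sum_{i>m/2}Y_f(x_i,y_i)+\mathrm{KL}(P\|\Pi)\Big]\le n\beta\,\mathbb E_QV_f+(q+k)\log2 .$$
Averaging over the first half of the sample, the expected error is at most
$$2C'a^2+\frac{128(q+k)}{m\epsilon}\le\big(2C'+128(q+1)\big)a^2 .$$
Since $a^2\le4C_*\Psi_r$, the theorem follows. ∎

The lower bound uses packing [17] and coupling [18]. Designs supported on coordinate vectors also appear in the lower bound of [6]. We add one atom of mass $p$ in the unknown direction of the target. It raises the relevant eigenvalue of $L_K$ to at least $p$, which makes the source condition easier to satisfy. Yet it adds only $O(m\epsilon p)$ to the exponent in the packing argument.

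**Lemma 3.** *Let $K(x,x')=\langle x,x'\rangle$ on the unit ball of a Euclidean space of dimension at least $d$. Let $0<a\le1$, $0\le p\le1/2$ and $\omega=p+(1-p)/d$. Suppose that*

*(i) $p=0$ or $a^2d\le1$;*

*(ii) $a^2d\,\omega^{1-2r}\le R^2$;*

*(iii) $d\ge12+64m\epsilon p+32ma\min\{a,\epsilon\}$.*

*Then every $\epsilon$-private algorithm has expected error greater than $a^2/32$ for some $\rho\in\mathcal P(r,R)$.*

*Proof.* For $v\in\{\pm1\}^d$ put $f_v(x)=a\langle v,x\rangle$, and define $\rho_v$ as follows. With probability $p$ the input is $v/\sqrt d$. Otherwise it is uniform on the coordinate vectors $e_1,\dots,e_d$. The label $y\in\{\pm1\}$ has conditional mean $f_v(x)$, which is possible by (i).

The second moment matrix of the input is $\big(p\,vv^\top+(1-p)\mathrm{Id}\big)/d$. Hence $L_Kf_v=\omega f_v$ and $\|f_v\|_{\rho_v}^2=a^2d\,\omega$. So (ii) gives $\rho_v\in\mathcal P(r,R)$.

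By the Gilbert–Varshamov bound, there is a set $\mathcal V$ of at least $e^{d/8}$ sign vectors with pairwise Hamming distances at least $d/4$. Put $\|f\|_*^2=d^{-1}\sum_lf(e_l)^2$, so that $\|f\|_*^2\le2\|f\|_{\rho_v}^2$. The sets $\mathcal O_v=\{f:\|f-f_v\|_*<a/2\}$, $v\in\mathcal V$, are disjoint. Let $\mathbb P_\rho$ be the law of the output when the sample is drawn from $\rho$. If the conclusion fails, Markov's inequality gives $\mathbb P_{\rho_v}(\mathcal O_v)\ge3/4$ for every $v$.

Suppose $\rho'$ is within total variation distance $s$ of $\rho_v$. The two samples can be coupled to differ in at most $ms$ points on average. They then differ in at most $4ms$ points with probability at least $3/4$. Applying Definition 1 repeatedly on this event gives
$$\mathbb P_{\rho'}(\mathcal O_v)\ge\tfrac12e^{-4m\epsilon s}. \tag{15}$$

Let $\rho_v'$ be $\rho_v$ with $p$ replaced by $0$, and let $\rho_0$ be the distribution with $p=a=0$. Taking $\rho'=\rho_0$ and $s=p+a$ in (15) gives
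$$\mathbb P_{\rho_0}(\mathcal O_v)\ge\tfrac12e^{-4m\epsilon(p+a)}.$$
On the other hand, $\int(d\rho_v'/d\rho_0)^2d\rho_0=1+a^2$. The Cauchy–Schwarz inequality, together with (15) for $\rho'=\rho_v'$ and $s=p$, gives
$$\mathbb P_{\rho_0}(\mathcal O_v)\ge(1+a^2)^{-m}\,\mathbb P_{\rho_v'}(\mathcal O_v)^2\ge\tfrac14e^{-8m\epsilon p-ma^2}.$$
Summing the better of the two bounds over $\mathcal V$, we find
$$d/8\le\log4+8m\epsilon p+4ma\min\{a,\epsilon\}.$$
This contradicts (iii). ∎

**Theorem 2.** *Let $K$ be the linear kernel on the unit ball of $\mathbb R^{76m}$. For all $r,R>0$, every $\epsilon$-private algorithm $\mathcal A'$, even one that knows $r$ and $R$, satisfies*
$$\sup_{\rho\in\mathcal P(r,R)}\mathbb E_{\mathbf z,\mathcal A'}\big(\mathcal E(f_{\mathbf z,\mathcal A'})-\mathcal E(f_\rho)\big)\ge c_{r,R}\,\Psi_r(m,\epsilon),$$
*where $c_{r,R}>0$ depends only on $r$ and $R$.*

*Proof.* In each case below we specify $\alpha\le1$, $N\in[1,m]$ and $p\le1/2$ such that $m\epsilon p\le N/2$ and $m\alpha\min\{\alpha,\epsilon\}\le N$. We take $d=\lceil76N\rceil\le77N$ and $a=c_1\alpha$, where $c_1\le1$ is small and depends only on $r$ and $R$. Then (iii) holds. Once (i) and (ii) are checked, Lemma 3 gives the lower bound $c_1^2\alpha^2/32$.

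*Case 1: any $r>0$.* Let
$$\alpha^2=\max\{m^{-2r/(2r+1)},(m\epsilon)^{-2r/(r+1)}\},\qquad N=m\alpha\min\{\alpha,\epsilon\}=\alpha^{-1/r},\qquad p=0.$$
Then $a^2d\,\omega^{1-2r}=a^2d^{2r}\le77^{2r}c_1^2$.

*Case 2: $1/2<r<1$.* Let
$$\alpha^2=\max\{(m\epsilon^{2r-1})^{-1/(3-2r)},(m\epsilon)^{-1/(2-r)}\},\quad \eta=\min\{\alpha,\alpha^2/\epsilon\},\quad N=m\epsilon\eta,\quad p=\eta/2.$$
The identity in (14) gives $m\epsilon\alpha^2\eta^{2-2r}=1$, that is, $\alpha^2N=\eta^{2r-1}$. Hence $N\ge\eta/\alpha^2\ge1$ and $a^2d\le77c_1^2$. Since $\omega\ge\eta/2$, we also have $a^2d\,\omega^{1-2r}\le154c_1^2$.

*Case 3: $r\ge1$.* Let $N=m\epsilon$, $\alpha^2=1/N$ and $p=1/2$. Then $a^2d\le77c_1^2$ and $a^2d\,\omega^{1-2r}\le77\cdot2^{2r-1}c_1^2$.

For small $c_1$, conditions (i) and (ii) hold in every case. Each term of (1) is at most $\alpha^2$ in one of the applicable cases, and the theorem follows. ∎

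**Remark 1.** A kernel independent of $m$ gives the same lower bound up to an arbitrarily slowly growing factor. Take any sequence $1\le w_l\uparrow\infty$ and the linear kernel on the compact set $\{x\in\ell^2:\sum_lw_l^2x_l^2\le1\}$. Divide the inputs of the construction by $w=w_{76m}$, keeping the labels. This multiplies the source norm by $w^{2r}$, which is offset by replacing $a$ with $aw^{-2r}$. The resulting bound is $c_{r,R}\,w_{76m}^{-4r}\,\Psi_r(m,\epsilon)$.

The next bound shows that approximate privacy can beat Theorem 2. It uses the constrained output perturbation of [6], iterated $\lceil r\rceil$ times.

**Proposition 6.** *Let $r\ge1/2$, $\epsilon\le m^{-1/2}$ and $0<\delta<1$. Some $(\epsilon,\delta)$-differentially private algorithm has expected error at most $C'_{r,R}\big(\log(2/\delta)/(m\epsilon)^2\big)^{r/(r+1)}$ on $\mathcal P(r,R)$.*

*Proof.* Let $q=\lceil r\rceil$ and $\lambda>0$. For a distribution $\varrho$ of $(x,y)$, put $\nabla_\varrho f=\int(f(x)-y)K_x\,d\varrho$ and $f_0^\varrho=0$, and define
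$$f_k^\varrho=\arg\min_{\|f\|_K\le R}\Big\{\int(f(x)-y)^2d\varrho+\lambda\|f-f_{k-1}^\varrho\|_K^2\Big\}.$$
Add the first-order optimality conditions for $\varrho$ and $\varrho'$, and use the monotonicity of $\nabla_\varrho$. This gives
$$\|f_k^\varrho-f_k^{\varrho'}\|_K\le\|f_{k-1}^\varrho-f_{k-1}^{\varrho'}\|_K+\lambda^{-1}\|(\nabla_\varrho-\nabla_{\varrho'})f_k^{\varrho'}\|_K .$$
Let $\varrho$ be the empirical measure. Taking for $\varrho'$ a neighboring empirical measure shows that $f_q^\varrho$ has sensitivity at most $s=2q(1+R)/(\lambda m)$ in $\|\cdot\|_K$. By [4], adding $s\sqrt{2\log(2/\delta)}\,G/\epsilon$ to such a function is $(\epsilon,\delta)$-differentially private.

Taking $\varrho'=\rho$ gives $\mathbb E\|f_q^\varrho-f_q^\rho\|_K^2\le q^2(1+R)^2/(\lambda^2m)$. The unconstrained population iterates $f_\rho-\lambda^k(L_K+\lambda)^{-k}f_\rho$ have $K$-norm at most $R$, so they equal $f_k^\rho$. Thus $\|f_q^\rho-f_\rho\|_\rho\le R\lambda^r$. Since $1/m\le(m\epsilon)^{-2}$, the total error is $O\big(\lambda^{2r}+\log(2/\delta)/(\lambda m\epsilon)^2\big)$. Optimizing over $\lambda$ completes the proof. ∎

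For example, take $\epsilon=m^{-1/2}$ and $\delta=m^{-2}$. For every $r>1/2$ with $r\ne1$, this upper bound is polynomially smaller than the lower bound of Theorem 2.

### 4.4. Selection of $\epsilon$

The natural choice of $\epsilon$ is the strongest privacy level that keeps the non-private rate.

**Theorem 3.** *Define*
$$\epsilon_m^*=\begin{cases}m^{-r/(2r+1)},&0<r\le\frac12,\\ m^{-(2r-1)/(2r+1)},&\frac12<r<1,\\ m^{-1/(2r+1)},&r\ge1.\end{cases}$$
*For a sequence $\epsilon_m\in[1/m,1]$, the error $O(m^{-2r/(2r+1)})$ is attainable by $\epsilon_m$-private algorithms, uniformly over kernels and over $\mathcal P(r,R)$, if and only if $\epsilon_m^*=O(\epsilon_m)$.*

*Proof.* By Theorems 1 and 2, it suffices to compare the terms of (1). In the three ranges of $r$, the ratio of the first privacy term to $m^{-2r/(2r+1)}$ is $\epsilon_m^*/\epsilon_m$ raised to the power $2r/(r+1)$, $(2r-1)/(3-2r)$ and $1$, respectively. All three powers are positive.

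For $1/2<r<1$ there is one more term. At $\epsilon=\epsilon_m^*$ it equals $m^{-2/((2r+1)(2-r))}$, which is at most $m^{-2r/(2r+1)}$ because $r(2-r)\le1$. ∎

## 5. Conclusions

For fixed $\epsilon$, Theorem 2 of [5] compares the risk with $(1+2\epsilon)\mathcal E(f_\rho)$. Theorem 1 above gives convergence to $\mathcal E(f_\rho)$ itself, at the rate $m^{-2r/(2r+1)}$ for every $r>0$.

For vanishing $\epsilon$, Theorem 3 of [5] states the exponent $\tau=\min\{1/3,4r/(3+6r)\}$. It prints $\epsilon=m^{-\tau/2}$, while its error term linear in $\epsilon$ calls for $\epsilon=m^{-\tau}$. Even at the smaller value, (1) has exponent at least $4\tau/3$ for every $r$. For $r\ge1$ the rate improves from $m^{-1/3}$ to $m^{-2/3}$. In addition, the whole output function is private.

At $r=1/2$, our bound has the order found in [6], now with $\delta=0$ and without logarithms; the results of [6] also allow other losses and misspecified models. For $r>1/2$, pure privacy behaves differently from approximate privacy. A mixed term appears for $1/2<r<1$, the privacy cost stops improving at $r=1$, and the exponent of the threshold $\epsilon_m^*$ jumps at $r=1/2$.

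The rates are optimal in the capacity-independent sense. Eigenvalue assumptions such as those of [7] can permit faster ones. Our algorithm samples from Gibbs laws that need not be log-concave, and we make no claim about its running time. Whether (1) can be attained in polynomial time is left open.
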